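\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\isr}{\mathtt{ISR}}
\newcommand{\crib}{\mathtt{CRIB}}
\newcommand{\off}{\mathtt{off}}
\newcommand{\tr}{\mathtt{tr}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
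\newcommand{\z}{\mathbf{z}}
\newcommand{\bdelta}{\boldsymbol{\delta}}
\newcommand{\blambda}{\boldsymbol{\lambda}}
\newcommand{\okappa}{\overline{\kappa}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}

\title{Identifiability and Cram\'er-Rao Bounds for Joint Extraction of
Gaussian Sources: Piecewise Determined Mixing Models with Several Constant
Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the piecewise determined models with a constant mixing vector or a constant
separating vector, a circular Gaussian source cannot be extracted, however many
blocks of data are observed and however its variance changes. This paper shows
that two such sources can be extracted together, and it finds the exact number
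of blocks that is needed. We consider $d$ sensors, $M$ blocks, and $r$ sources
with constant vectors in a Gaussian background that changes freely from block to
block. First, we derive the Cram\'er-Rao-induced bounds on the
interference-to-signal ratio. Second, we prove that, for almost all mixtures of
Gaussian sources, the bounds are finite if and only if $M(r-1)\geq 2(d-1)$. When
the inequality is strict, the sources are globally identifiable and maximum
likelihood attains the bounds. When equality holds and $r<d$, the bounds are
finite, but false solutions fit the data exactly. The result extends to any
combination of Gaussian and non-Gaussian sources: a non-Gaussian companion is
worth exactly two Gaussian ones.
\end{abstract}

\section{Introduction}
\subsection{Problem Statement}
A piecewise determined mixture describes $d\geq2$ sensors that observe a
changing scene. The complex-valued data are split into $M$ blocks, and the $m$th
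block obeys
\begin{equation}\label{model}
\x^m=\A^m\bu^m,\qquad m=1,\dots,M,
\end{equation}
where $\A^m$ is a non-singular $d\times d$ matrix. Blind Source Extraction (BSE)
seeks one entry of $\bu^m$, the source of interest (SOI), and treats the other
entries as background. Two ways of tying the blocks together were proposed in
\cite{icassp}. In the Constant Mixing Vector (CMV) model, the column of $\A^m$
that belongs to the SOI does not depend on $m$. In the Constant Separating
Vector (CSV) model, the same is assumed of its row in $(\A^m)^{-1}$.

Kautsk\'y, Koldovsk\'y, Tichavsk\'y and Zarzoso \cite{kautsky} computed the
Cram\'er-Rao-induced bounds (CRIBs) of both models for a non-degenerate circular
Gaussian background. Both bounds are infinite when the SOI is circular Gaussian
in every block. Neither more blocks nor a varying variance helps. Indeed, any
vector can be completed, separately in each block, to a matrix that decorrelates
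the data.

We ask what happens when \emph{several} sources have constant vectors, for
example, when two loudspeakers stay in place while the interference around them
changes. Each of them, taken as the only SOI, is unidentifiable. Can they be
extracted together, and from how many blocks?

Let there be $r$ SOIs, of which $r_N$ are non-Gaussian and $r_G=r-r_N\geq1$ are
Gaussian. For both models, the answer is governed by the integer
\begin{equation}\label{nu}
\nu=M(r+r_N-1)-2(d-1).
\end{equation}
For almost all mixtures we prove the following.
\begin{itemize}
\item If $\nu<0$, the CRIB of every Gaussian SOI is infinite.
\item If $\nu>0$, all CRIBs are finite and all SOIs are globally identifiable.
\item If $\nu=0$, all CRIBs are finite, but the SOIs are identifiable only when
$r_G=1$ or $M=2$.
\end{itemize}
Thus one Gaussian SOI can never be extracted, whereas two can be extracted as
soon as $M\geq2d-1$.

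Counting equations and unknowns suggests the sign of $\nu$, but it proves only
that there are too few equations when $\nu<0$. The main work is to show that the
Fisher Information Matrix (FIM) has full rank for \emph{every} choice of $d$,
$r$, $r_N$ and $M$ with $\nu\geq0$, and that $\nu>0$ excludes all false
solutions, including those far from the true one.

\subsection{State-of-the-Art}
\subsubsection{Static mixtures}
In Independent Component Analysis (ICA) with independent and identically
distributed (i.i.d.) samples, at most one source may be circular Gaussian
\cite{comon,eriksson}. The complex-valued bounds are derived in \cite{loesch}.
If the whole mixing matrix is constant and the variances change between blocks,
Gaussian sources can be separated by joint diagonalization \cite{phamcardoso}.
The solution is unique if no two variance profiles are proportional
\cite{afsari}, and the sample complexity has recently been studied in \cite{bi}.
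These settings correspond to the extreme cases $M=1$ and $r=d$ of our problem.
The extraction of a subset of sources from a static mixture was considered by
Pham \cite{pham}.

\subsubsection{Gaussian sources in piecewise determined models}
Previous work makes a Gaussian SOI identifiable by adding structure within or
between the blocks. The double nonstationarity model \cite{double1,double2}
divides each block into sub-blocks that share their mixing parameters but differ
in the variance of the SOI. The CvxCSV model \cite{cvx} restricts the mixing
vector to a line segment with known blending weights. We use neither sub-blocks
nor a model of the motion.

Mixtures in which $r$ sources have constant separating vectors were introduced
in \cite[condition (C1)]{fastdiva}, which is the closest earlier work. It gives
algorithms for non-Gaussian sources and analyzes the one-unit algorithm, for
which a Gaussian SOI is again unidentifiable. To our knowledge, neither the
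joint bounds nor the identifiability conditions have been determined for
$1<r<d$.

\subsubsection{Methods of proof}
Deducing global uniqueness from a comparison of tangent spaces is an idea from
rigidity theory \cite{connelly} and tensor decomposition \cite{chiantini}. The
rank computation that makes it work here is Lemma~\ref{lem:rank}. In the
borderline case $\nu=0$, we count solutions by characteristic classes. They were
applied to frames that are orthogonal for several forms in \cite{bk}, and our
parity argument is an elementary version of a transfer computation from
\cite{bm}.

Section~\ref{sec:model} introduces the models and derives their bounds.
Section~\ref{sec:gauss} solves the identifiability problem for Gaussian SOIs,
and Section~\ref{sec:mixed} adds non-Gaussian ones. Special cases are discussed
in Section~\ref{sec:discussion}, and Section~\ref{sec:concl} concludes. Two
proofs are deferred to the appendices.

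\subsection{Nomenclature}
Vectors and matrices are set in bold. The symbols $\cdot^T$, $\cdot^H$ and
$\cdot^*$ stand for the transpose, the conjugate transpose and the complex
conjugate. We write $[\ba;\bb]$ for vertical concatenation, $\e_i$ for a
coordinate vector, ${\bf 1}$ for the vector of ones, and $[\bv]$ for the complex
line spanned by $\bv\neq{\bf 0}$. The operator $\off(\cdot)$ sets the diagonal
of a matrix to zero. ``Gaussian'' means circular Gaussian. Dimensions of
manifolds and of semi-algebraic sets are real dimensions.

\section{Piecewise Determined Mixing with Several Sources of Interest}
\label{sec:model}
\subsection{Algebraic Model}
In \eqref{model}, let $\bu^m=[s_1^m;\dots;s_r^m;\z^m]$, where $1\leq r\leq d$.
The $s_i^m$ are the SOIs, and $\z^m$ is the background. Let $\ba_i^m$ be the
$i$th column of $\A^m$ and $(\w_i^m)^H$ the $i$th row of its inverse. The two
models are
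\begin{align*}
\text{CMV:}&\quad \ba_i^m=\bv_i,\qquad i\leq r,\ m\leq M,\\
\text{CSV:}&\quad \w_i^m=\bv_i,\qquad i\leq r,\ m\leq M.
\end{align*}
We call $\bv_1,\dots,\bv_r$ the \emph{constant vectors} and put
$\V=[\bv_1,\dots,\bv_r]$. All other parameters are free in each block. For
$r=1$, these are the models of \cite{kautsky}.

\subsection{Statistical Model}
Each block has $N_b$ i.i.d.\ samples, the blocks are independent, and $N=MN_b$.
The SOIs and the background are mutually independent and have zero mean. The
background is Gaussian with an unknown non-singular covariance matrix
$\C_\z^m$.

The $i$th SOI has an unknown variance $\sigma_{i,m}^2>0$. Its normalized version
$s_i^m/\sigma_{i,m}$ has a smooth positive density $p_i(u)$ that depends only on
$|u|$. Put $\psi_i=-\partial\log p_i/\partial u^*$ and
$\okappa_i={\rm E}|\psi_i|^2$. We assume that $\okappa_i$ and
${\rm E}|\psi_i(u)u|^2$ are finite. Then ${\rm E}[\psi_i^*(u)u]=1$ and
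$\okappa_i\geq1$, with equality only for the Gaussian density. For the whitened
background components, $l>r$, we have $\okappa_l=1$. The non-Gaussian SOIs, if
any, are numbered first.

Let $\overline\bu^m=\overline\W^m\x^m$ be the vector of normalized SOIs and
whitened background, and let $\overline\A^m=(\overline\W^m)^{-1}$. With $\C^m$
denoting the covariance matrix of $\x^m$, define
\begin{equation}\label{H}
\bH^m=\begin{cases}(\C^m)^{-1}&\text{for CMV},\\ \C^m&\text{for CSV}.\end{cases}
\end{equation}
Let $\overline\bv_l^m$ be the $l$th column of $\overline\A^m$ for CMV and of
$(\overline\W^m)^H$ for CSV. In both models, these $d$ vectors form an
$\bH^m$-orthonormal basis, and $[\overline\bv_i^m]=[\bv_i]$ for $i\leq r$.

\subsection{Indeterminacies}
The order and the scales of the SOIs cannot be recovered. We therefore define a
\emph{solution} as an unordered set of $r$ lines whose generators can serve as
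the constant vectors in a model of the given type that produces the observed
distribution. The mixture is \emph{identifiable} if there is only one solution.
In that case, the remaining mixing or separating vectors of the SOIs are
determined too, because they are proportional to $\bH^m\bv_i$.

\begin{lemma}\label{lem:sol}
The lines $[\bv_1'],\dots,[\bv_r']$ form a solution if and only if they include
$[\bv_1],\dots,[\bv_{r_N}]$ and
\begin{equation}\label{orth}
(\bv_i')^H\bH^m\bv_j'=0\qquad\text{for all } i\neq j \text{ and all } m.
\end{equation}
\end{lemma}
\begin{proof}
Condition \eqref{orth} says that, in each block, the normalized $\bv_i'$ extend
to an $\bH^m$-orthonormal basis. Such bases correspond to the outputs
$\overline\bu'=\G\overline\bu^m$ with unitary $\G$, through
$\overline\bv_k'=\sum_lG_{kl}^*\overline\bv_l^m$. In particular, \eqref{orth} is
necessary.

The complex Darmois-Skitovich theorem \cite{eriksson} states that, if two linear
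forms in independent variables are independent, then each variable that occurs
in both is normal. Hence, if the outputs are independent, each of the first
$r_N$ columns of $\G$ has one non-zero entry. By unitarity, it is also the only
non-zero entry of its row. The corresponding output is non-Gaussian, so it is an
SOI, and its constant vector spans the original line.

Conversely, if the new basis contains these $r_N$ lines, the other outputs are a
unitary transform of the independent standard Gaussian components. All outputs
are then independent.
\end{proof}

For fixed lines $v=([\bv_1],\dots,[\bv_r])$, let $\cL(v)$ be the set of tuples
$H=(\bH^1,\dots,\bH^M)$ of positive definite matrices for which $v$ satisfies
\eqref{orth}. It is an open cone in a real linear space, and each of its
elements arises from a mixture. ``For almost all mixtures'' will mean for every
$v$ and Lebesgue-almost every $H\in\cL(v)$. The exceptional sets below are
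semi-algebraic and thus lie in the zero set of a non-zero polynomial. The
statements therefore hold with probability one if the free mixing parameters and
variances are drawn from any joint density.

\subsection{Interference-to-Signal Ratio}
Write an estimate of $\overline\W^m$ as $(\I+\bE^m)\overline\W^m$. For small
errors, the Interference-to-Signal Ratio (ISR) of the $i$th SOI over the whole
recording is, to leading order,
\begin{equation}\label{isr}
\isr_i\approx\sum_{m=1}^M\pi_{i,m}\sum_{l\neq i}|E_{il}^m|^2,\qquad
\pi_{i,m}=\frac{\sigma_{i,m}^2}{\sum_{m'}\sigma_{i,m'}^2}.
\end{equation}
As in \cite{kautsky}, the CRIB is obtained by replacing each $|E_{il}^m|^2$ with
its Cram\'er-Rao lower bound.

\subsection{Fisher Information Matrix}
We describe the FIM by its quadratic form, that is, by the variance of the first
variation of the log-likelihood. For one sample, with $m$ omitted, this
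variation is
\[
2\Re\Bigl(\tr\,\bE-\sum_{k,l}E_{kl}\,\psi_k^*(\overline u_k)\,\overline u_l\Bigr).
\]
The distribution of $\overline\bu$ is invariant under separate phase rotations
of its entries. Hence the terms that belong to different pairs $\{k,l\}$ are
uncorrelated with each other and with the diagonal terms. The pair $\{k,l\}$
contributes the variance $2J_{kl}$, where
\begin{equation}\label{pair}
J_{kl}=(\okappa_k-1)|E_{kl}|^2+(\okappa_l-1)|E_{lk}|^2+|E_{kl}+E_{lk}^*|^2.
\end{equation}
This is the usual pairwise structure of ICA; cf.\ \cite{loesch}. The diagonal of
$\bE^m$ is unconstrained in both models, so it plays no further role.

Let $\bdelta_i$ be a perturbation of $\bv_i$, taken modulo $[\bv_i]$, and put
\begin{equation}\label{eps}
\varepsilon_{il}^m=\frac{\bdelta_i^H\bH^m\overline\bv_l^m}
{(\bv_i^H\bH^m\bv_i)^{1/2}},\qquad i\leq r,\quad l\neq i.
\end{equation}
To first order, CSV imposes $E_{il}^m=\varepsilon_{il}^m$ and leaves the rows
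$l>r$ free. Since $\overline\A^m$ changes to $\overline\A^m(\I-\bE^m)$, CMV
imposes $E_{li}^m=-(\varepsilon_{il}^m)^*$ and leaves the columns $l>r$ free.

We eliminate the free entries by minimizing \eqref{pair} over them. For CSV and
$i\leq r<l$, the minimum is $(\okappa_i-1)|\varepsilon_{il}|^2$. For CMV, we
complete the square:
\begin{equation}\label{square}
J_{il}=\okappa_i\bigl|E_{il}-\varepsilon_{il}/\okappa_i\bigr|^2
+(1-1/\okappa_i)|\varepsilon_{il}|^2 .
\end{equation}
The information about $\delta=(\bdelta_1,\dots,\bdelta_r)$ is therefore
\begin{equation}\label{FIM}
F(\delta)=2N_b\sum_{m=1}^M\Biggl(\sum_{i\leq r}\sum_{l\neq i}
c_{il}|\varepsilon_{il}^m|^2
+\sum_{i<j\leq r}\bigl|\varepsilon_{ij}^m+(\varepsilon_{ji}^m)^*\bigr|^2\Biggr).
\end{equation}
For CSV, $c_{il}=\okappa_i-1$. For CMV, $c_{il}=\okappa_l-1$ when $l\leq r$ and
$c_{il}=1-1/\okappa_i$ when $l>r$.

The last sum in \eqref{FIM} is empty for $r=1$. It is the only part of $F$ that
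remains when all SOIs are Gaussian. Its terms are, up to positive weights, the
squared moduli of the entries of the real-linear map
\begin{equation}\label{R}
\cR(\delta)=\bigl(\bdelta_i^H\bH^m\bv_j+\bv_i^H\bH^m\bdelta_j\bigr)_{i\neq j,\,m},
\end{equation}
which is the Jacobian of \eqref{orth}. We regard $\cR(\delta)$ as $M$ Hermitian
$r\times r$ matrices with zero diagonals. In both models,
\begin{equation}\label{ker}
F(\delta)=0\quad\Longleftrightarrow\quad
\cR(\delta)=0\ \text{ and }\ \bdelta_1=\dots=\bdelta_{r_N}={\bf 0}.
\end{equation}
For CSV, this is immediate. For CMV and a non-Gaussian source $j$, the first sum
forces $\varepsilon_{jl}=0$ for $l>r$ and $\varepsilon_{ij}=0$ for $i\leq r$,
and the last sum then gives $\varepsilon_{ji}=0$. The converse follows in the
same way.

\subsection{Cram\'er-Rao-induced Bound}
Suppose that $F$ is non-singular. Let $\langle\cdot\rangle$ denote the mean with
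respect to the density proportional to $\exp(-F(\delta)/2)$, whose covariance is
the inverse FIM. From \eqref{isr} and \eqref{square},
\begin{align}
\text{CSV:}\quad\crib_i&=\sum_m\pi_{i,m}\sum_{l\neq i}
\langle|\varepsilon_{il}^m|^2\rangle,\label{cribCSV}\\
\text{CMV:}\quad\crib_i&=\frac{d-r}{N_b\okappa_i}
+\sum_m\pi_{i,m}\Biggl(\sum_{\substack{j\leq r\\ j\neq i}}
\langle|\varepsilon_{ji}^m|^2\rangle
+\sum_{l>r}\frac{\langle|\varepsilon_{il}^m|^2\rangle}{\okappa_i^2}\Biggr).
\label{cribCMV}
\end{align}
If, on the other hand, $F(\delta)=0$ for some $\delta$ with
$\bdelta_i\neq{\bf 0}$, then $\crib_i=\infty$. Indeed, some $\varepsilon_{il}^m$
is non-zero, and for $l\leq r$ so is
$\varepsilon_{li}^m=-(\varepsilon_{il}^m)^*$. One of the errors in \eqref{isr}
thus changes along a direction that carries no information.

\section{Gaussian Sources}\label{sec:gauss}
In this section $r_N=0$, so $\nu=M(r-1)-2(d-1)$.

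\begin{theorem}\label{thm:gauss}
For almost all CMV mixtures and almost all CSV mixtures with $r$ Gaussian SOIs,
the following holds.
\begin{enumerate}
\item[(a)] If $\nu<0$, the solutions near the true one form a manifold of
dimension at least $r|\nu|$, and $\crib_i=\infty$ for every $i$.
\item[(b)] If $\nu>0$, or if $\nu=0$ and $M=2$, then $F$ is non-singular and the
mixture is identifiable.
\item[(c)] If $\nu=0$ and $M\geq3$, then $F$ is non-singular, and the number of
solutions is finite and greater than one. It is even when $M$ is odd. When
$M=2k$, it is at least
\begin{equation}\label{count}
\frac{(kr)!}{(k!)^r\,r!},
\end{equation}
with equality for $r=2$.
\end{enumerate}
\end{theorem}

Note that $\nu\geq0$ implies $r\geq2$ and $M\geq2$, and that $\nu>0$ implies
$M\geq3$. If $M=2$, then $\nu\geq0$ means $r=d$.

\subsection{The Set of All Mixtures}
Let $\cI$ be the set of pairs $(v,H)$, where $v$ is an ordered $r$-tuple of
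linearly independent lines and $H\in\cL(v)$. It is a smooth semi-algebraic
manifold of dimension
\[
D=2r(d-1)+Md^2-Mr(r-1)=Md^2-r\nu .
\]
Let $\Pi(v,H)=H$. By Lemma~\ref{lem:sol}, the fibers of $\Pi$ are the ordered
solutions. Lines that are orthogonal for a positive definite matrix are
automatically independent, and the space of all $r$-tuples of lines is compact.
Hence $\Pi$ is a proper map into the set of positive definite $M$-tuples.

The tangent vectors $(\delta,\dot H)$ of $\cI$ are described by
$\cR(\delta)+(\off(\V^H\dot\bH^m\V))_m=0$. The differential of $\Pi$ therefore
has kernel $\ker\cR$ and image
\begin{equation}\label{T}
\cT(v,H)=\bigl\{\dot H:\ (\off(\V^H\dot\bH^m\V))_m\in{\rm im}\,\cR\bigr\}.
\end{equation}
A change of sensor coordinates, $\bv_i\mapsto\G\bv_i$ and
$\bH^m\mapsto\G^{-H}\bH^m\G^{-1}$, takes any $v$ to any other and preserves all
the properties that we study. Such a property thus holds almost everywhere on
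$\cI$ if and only if it holds almost everywhere on one, and hence on every,
$\cL(v)$.

We use two standard facts \cite{bcr}. A semi-algebraic map does not increase the
dimension of a set, and it preserves the dimension if its fibers are finite. A
semi-algebraic set of dimension $D$ is a smooth $D$-dimensional submanifold near
each of its points outside a semi-algebraic subset of smaller dimension.

\subsection{Too Few Blocks}
Let $\nu<0$. Comparing the dimensions of the domain and the target of $\cR$
gives $\dim\ker\cR\geq r|\nu|$ everywhere. The set where $\cR$ has its maximal
rank is open and has full measure. By the constant rank theorem, the fibers of
$\Pi$ in this set are manifolds with tangent space $\ker\cR$.

The kernel contains an element with $\bdelta_i\neq{\bf 0}$ exactly when the
extra condition $\bdelta_i={\bf 0}$ lowers its dimension. Both dimensions are
constant almost everywhere, because they are determined by ranks of polynomial
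matrices. By symmetry, these constant values do not depend on $i$. The dimension
is lowered for some $i$, and hence for every $i$. With \eqref{ker}, this proves
part (a).

\subsection{Sufficiently Many Blocks}
For $M\geq3$ and $\x,\y\in\mathbb{C}^d$, let $S(\x,\y)$ be the $M$-tuple whose
third member is $\x\y^H+\y\x^H$ and whose other members are zero. The next
lemma is proved in Appendix~\ref{app:rank}. Its second part says that the
subspace $\cT(v,H)$ reveals the span of the constant vectors.

\begin{lemma}\label{lem:rank}
If $\nu\geq0$, then $\cR$ is injective for almost all mixtures. If $\nu>0$,
then for almost all mixtures also
\begin{equation}\label{span}
\bigl\{\x:\ S(\x,\y)\in\cT(v,H)\text{ for all }\y\bigr\}
=\bigl\{\x:\ \V^H\x={\bf 0}\bigr\}.
\end{equation}
\end{lemma}

By \eqref{ker}, $F$ is thus non-singular in parts (b) and (c).

Call $\blambda_i=(\bv_i^H\bH^m\bv_i)_m\in\mathbb{R}^M$ the \emph{profile} of the
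$i$th SOI. Let $\cI^\circ$ be the subset of $\cI$ where $\cR$ is injective, no
two profiles are proportional, and, if $\nu>0$, \eqref{span} holds. It is
semi-algebraic, and its complement has dimension less than $D$. On $\cI^\circ$,
the map $\Pi$ is an immersion, so its fibers there are discrete and, being
semi-algebraic, finite. Consequently, $\cX=\Pi(\cI)$ has dimension $D$, and the
preimage of any semi-algebraic subset of $\cX$ of dimension less than $D$ has
dimension less than $D$.

Choose such a subset $\cX_0$ that contains $\Pi(\cI\setminus\cI^\circ)$ and
outside of which $\cX$ is locally a smooth $D$-dimensional submanifold. Almost
all mixtures have $H\notin\cX_0$. Fix such an $H$, and let $v$ and $v'$ be any
two of its solutions. Both $(v,H)$ and $(v',H)$ belong to $\cI^\circ$. The
spaces $\cT(v,H)$ and $\cT(v',H)$ have dimension $D$, and both lie in the
tangent space of $\cX$ at $H$. Hence
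\[
\cT(v,H)=\cT(v',H).
\]
If $\nu>0$, it follows from \eqref{span} that $\V$ and $\V'$ have the same
column space. If $\nu=0$ and $M=2$, this is true because $r=d$.

It remains to apply the classical argument for joint diagonalization. Write
$\V'=\V\G$ and $\D^m=\V^H\bH^m\V$. Both $\D^m$ and $\G^H\D^m\G$ are diagonal, so
the columns of $\G$ are common eigenvectors of the diagonal matrices
$(\D^1)^{-1}\D^m$. No two profiles are proportional, so the common eigenspaces
are the coordinate axes. Thus $v'$ is a permutation of $v$, which proves
part (b).

\subsection{The Critical Number of Blocks}
Let $\nu=0$ and $H\notin\cX_0$. The Jacobian $\cR$ is then square and
non-singular at \emph{every} solution, and there are finitely many solutions.
Their number is controlled by the topology of the space of lines.
Appendix~\ref{app:count} shows that it is even for odd $M$ and obeys
\eqref{count} for even $M$.

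An even number of solutions, one of which is the true one, is at least two. The
number \eqref{count} counts the partitions of a $kr$-element set into $r$ parts
of size $k$, so it is at least three when $k,r\geq2$. This completes the proof
of Theorem~\ref{thm:gauss}.

\subsection{Attainability of the Bound}
Let $\widehat\C^m$ be the sample covariance matrices, with $N_b\geq d$. In
coordinates where $\V=[\I;{\bf 0}]$, split $\x^m$ into its first $r$ and last
$d-r$ entries. CSV requires only that the first part have a diagonal covariance
matrix. CMV requires only that its conditional covariance matrix, given the
second part, be diagonal. Maximizing the likelihood over the free parameters
therefore leaves
\begin{equation}\label{ML}
\min_\V\ \sum_{m=1}^M\log\frac{\prod_iS^m_{ii}}{\det{\bf S}^m},\qquad
{\bf S}^m=\begin{cases}
\bigl(\V^H(\widehat\C^m)^{-1}\V\bigr)^{-1}&\text{for CMV},\\
\V^H\widehat\C^m\V&\text{for CSV}.
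\end{cases}
\end{equation}
This is the criterion of \cite{phamcardoso} with a rectangular $\V$.

\begin{proposition}
In case (b) of Theorem~\ref{thm:gauss}, for almost all mixtures, the global
minimizer of \eqref{ML} is consistent as $N_b\to\infty$. After the SOIs are
matched, the ISR of the maximum likelihood estimate, multiplied by $N_b$,
converges in distribution to a variable with mean $N_b\,\crib_i$.
\end{proposition}
\begin{proof}
The fitted covariance matrices $\widetilde\C^m$ minimize
\[
\sum_m\Bigl(\tr\bigl(\widehat\C^m(\widetilde\C^m)^{-1}\bigr)
-\log\det\bigl(\widehat\C^m(\widetilde\C^m)^{-1}\bigr)-d\Bigr)
\]
over the model. The model is closed, since $\Pi$ is proper. The sublevel sets of
this function are compact, and they shrink to the sample covariances as the
level tends to zero. Its value at the true covariances tends to zero, so the
fitted ones converge to them. By properness and uniqueness, the fitted lines
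converge to the true ones up to order.

Near the true point, $\Pi$ is an embedding. The model is therefore locally a
smooth curved exponential family, in which the maximum likelihood estimate is
asymptotically normal with the inverse FIM as its covariance. Now apply
\eqref{isr}.
\end{proof}

\section{Gaussian and Non-Gaussian Sources}\label{sec:mixed}
Non-Gaussian SOIs are identifiable on their own by Lemma~\ref{lem:sol}. We now
show that they also reduce the dimension in which the Gaussian SOIs have to be
sought.

\begin{theorem}\label{thm:mixed}
Let $r_G\geq1$, and let $\nu$ be given by \eqref{nu}. For almost all CMV
mixtures and almost all CSV mixtures, the following holds.
\begin{enumerate}
\item[(a)] If $\nu<0$, there is a continuum of solutions, and the CRIB of every
Gaussian SOI is infinite.
\item[(b)] If $\nu>0$, or if $\nu=0$ and either $r_G=1$ or $M=2$, then $F$ is
non-singular and the mixture is identifiable.
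\item[(c)] If $\nu=0$, $r_G\geq2$ and $M\geq3$, then $F$ is non-singular, but
the mixture is not identifiable. The number of solutions obeys
Theorem~\ref{thm:gauss}(c) with $r_G$ in place of $r$.
\end{enumerate}
\end{theorem}

The cases are exhaustive, because $M=1$ and $r_G\geq2$ imply $\nu<0$.

\begin{proof}
Define
\[
\cV=\{\bv:\ \bv_j^H\bH^m\bv=0\text{ for all }j\leq r_N\text{ and all }m\}.
\]
By Lemma~\ref{lem:sol}, a solution consists of the $r_N$ true non-Gaussian lines
and of $r_G$ lines in $\cV$ that are orthogonal for all the restrictions
$\bH^m|_\cV$. By \eqref{ker}, the kernel of $F$ is the kernel of the Jacobian of
this reduced problem.

Take $\bv_i=\e_i$. For $j\leq r_N$, the vector $\bH^m\e_j$ is a positive
multiple of $\e_j$ plus a free vector supported on the last $d-r$ coordinates.
These $Mr_N$ vectors lie in a space of dimension $d-r_G$. They have the maximal
rank $\min(Mr_N,d-r_G)$ if the free vectors are zero for $m=1$ and in general
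position for $m>1$. For almost all mixtures, $\cV$ thus has the complex
dimension
\[
d'=\max(d-Mr_N,\ r_G).
\]

Now fix the first $r_N$ rows and columns of all $\bH^m$, which fixes $\cV$. The
subspace $\cV$ meets the span of $\e_1,\dots,\e_{r_N}$ only in zero, so it
projects injectively onto the other coordinates. The restrictions $\bH^m|_\cV$
are therefore a surjective affine function of the remaining entries, with values
in the space of tuples for which the Gaussian constant vectors are orthogonal.
By Fubini's theorem, the conclusions of Theorem~\ref{thm:gauss} hold for the
reduced problem, with $(d',r_G)$ in place of $(d,r)$, for almost all mixtures.
If $d'=1$, the reduced problem is trivial, with one solution and zero kernel.

If $d-Mr_N\geq r_G$, then $M(r_G-1)-2(d'-1)=\nu$, and the three claims follow.
Otherwise, $d'=r_G$, $M\geq2$, and $\nu>(M-2)(r_G-1)\geq0$. The reduced problem
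is then trivial or falls under Theorem~\ref{thm:gauss}(b), as required.
\end{proof}

\section{Discussion}\label{sec:discussion}
\subsection{Only one SOI}
For $r=1$, the bounds \eqref{cribCSV} and \eqref{cribCMV} reduce to those of
\cite{kautsky}. For a Gaussian SOI, $\nu=-2(d-1)$ for every $M$, and the
criterion \eqref{ML} is identically zero. The information described in
Theorem~\ref{thm:gauss} is thus invisible to the one-unit likelihood, and a
deflation scheme based on it cannot take its first step.

\subsection{One block, or no background}
For $M=1$, the condition $\nu\geq0$ holds only if $r=d$ and $r_G=1$. This is the
classical restriction to one Gaussian source. For $r=d$ and $M\geq2$, we recover
the generic uniqueness of joint diagonalization.

Between these extremes, few blocks suffice when the SOIs occupy a fixed fraction
of the dimensions. For instance, three blocks identify $r<d$ Gaussian SOIs
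exactly when $r>(2d+1)/3$.

\subsection{Five sensors}
For $d=5$, the smallest number of blocks that identifies almost all mixtures is
as follows.
\begin{center}
\begin{tabular}{l|ccccc}
Gaussian SOIs & 1 & 2 & 3 & 4 & 5\\ \hline
no non-Gaussian SOI & never & 9 & 5 & 3 & 2\\
one non-Gaussian SOI & 4 & 3 & 2 & 2 & --
\end{tabular}
\end{center}
With two Gaussian SOIs and $M=8$, the CRIBs are finite, yet exactly $35$ pairs
of lines explain the data equally well. A ninth block removes the $34$ false
pairs. A finite CRIB is therefore not a test of identifiability in these models,
even up to order and scale.

\subsection{Many blocks and moving sources}
The CSV bound has a simple limit that shows where the new information comes
from. Let $r<d$, $\w_i=\e_i$ and $\ba_j^m=[\e_j;\g_j^m]$, and let the background
be added to the last $d-r$ sensors with a constant covariance matrix $\C_\z$.
Suppose that all $\g_j^m$ and $\sigma_{j,m}^2$ are mutually independent, with
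distributions that do not depend on $m$. Let $\g_j^m$ have zero mean and
covariance $\tau_j\C_\z$, so that $\tau_j$ measures how much the $j$th SOI
moves. Let the variances be bounded and bounded away from zero, and put
\[
\mu_j={\rm E}[\sigma_{j,m}^2],\qquad
\eta_j=\mu_j\,{\rm E}[\sigma_{j,m}^{-2}],\qquad
\omega_i=1+\sum_{j\leq r,\,j\neq i}\tau_j\mu_j .
\]
Write $\bdelta_i=[f_{i1};\dots;f_{ir};\h_i]$ with $f_{ii}=0$. Then
\[
\varepsilon_{ij}^m=(f_{ij}^*+\h_i^H\g_j^m)\frac{\sigma_{j,m}}{\sigma_{i,m}}
\quad(j\leq r),\qquad
\sum_{l>r}|\varepsilon_{il}^m|^2=\frac{\h_i^H\C_\z\h_i}{\sigma_{i,m}^2}.
\]
By the law of large numbers, as $M\to\infty$, the form $F/(2N)$ tends almost
surely to
\begin{multline*}
\sum_i\frac{\eta_i}{\mu_i}(\okappa_i\omega_i-1)\,\h_i^H\C_\z\h_i\\
+\sum_{i<j}\Bigl(\okappa_i\eta_i\frac{\mu_j}{\mu_i}|f_{ij}|^2
+\okappa_j\eta_j\frac{\mu_i}{\mu_j}|f_{ji}|^2+2\Re(f_{ij}f_{ji})\Bigr).
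\end{multline*}
Likewise, the quadratic form in \eqref{cribCSV} tends to
$(\sum_j\mu_j|f_{ij}|^2+\omega_i\h_i^H\C_\z\h_i)/\mu_i$. If all the denominators
below are positive for every $i$, inverting the $2\times2$ blocks gives
\begin{equation}\label{limit}
N\,\crib_i\ \longrightarrow\
\sum_{j\leq r,\,j\neq i}
\frac{\okappa_j\eta_j}{\okappa_i\eta_i\okappa_j\eta_j-1}
+\frac{d-r}{\eta_i}\,\frac{\omega_i}{\okappa_i\omega_i-1}.
\end{equation}

The factor $\omega_i/(\okappa_i\omega_i-1)$ has the form found in \cite{kautsky}
for a static mixture with a \emph{non-Gaussian} background. Here the background
is Gaussian, and the role of its non-Gaussianity is played by the motion of the
\emph{other} SOIs. The motion of the $i$th SOI does not enter its own bound. For
a Gaussian SOI, the last term of \eqref{limit} is finite as soon as one
companion moves.

\section{Conclusions}\label{sec:concl}
A Gaussian source is unidentifiable in the CMV and CSV models when it is the
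only source with a constant vector. With companions, the sign of
$M(r+r_N-1)-2(d-1)$ decides whether it can be extracted, in the same way for
both models. Theorem~\ref{thm:mixed} settles every combination of the numbers of
sensors, blocks, Gaussian SOIs and non-Gaussian SOIs, including the borderline
case, in which finite bounds can coexist with false solutions.

The results concern almost all complex-valued mixtures. Special configurations,
such as Gaussian SOIs with proportional variance profiles, remain
unidentifiable. We have not treated real-valued mixtures, and we do not claim
that \eqref{ML} can be minimized efficiently near the critical number of blocks.

\appendix
\section{Proof of Lemma~\ref{lem:rank}}\label{app:rank}
Put $n=d-r$ and take $\V=[\I;{\bf 0}]$. The first $r$ columns of $\bH^m$ are
$[\D^m;\B^m]$, where $\D^m$ is diagonal and $\B^m$ is $n\times r$. Write
$[\bdelta_1,\dots,\bdelta_r]=[\X;\Y]$, where $\X$ is $r\times r$ with zero
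diagonal. Then
\[
\cR(\delta)^m=\off\bigl(\X^H\D^m+\D^m\X+\Y^H\B^m+(\B^m)^H\Y\bigr).
\]
If $M=2$, then $n=0$, and the $(i,j)$ entries form the vector
$X_{ji}^*\blambda_j+X_{ij}\blambda_i$. So $\cR$ is injective when no two
profiles are proportional. From now on, $M\geq3$. Put $L=M-2$, so that
$\nu=L(r-1)-2n$.

\subsection{Reduction to one example}
Replace $\X^H$ and $\Y^H$ by independent unknowns $\X'$ and $\Y'$, and consider
the complex linear system
\begin{equation}\label{system}
X_{ij}'\blambda_j+X_{ij}\blambda_i
+\sum_{k=1}^nY_{ik}'\bb_{kj}+\sum_{k=1}^nY_{kj}\bb_{ik}'+\xi_j\e_3={\bf 0},
\qquad i\neq j,
\end{equation}
of equations in $\mathbb{C}^M$. Here $\bb_{kj}=(B_{kj}^m)_m$ and
$\bb_{ik}'=\bb_{ki}^*$. The extra unknowns $\xi_1,\dots,\xi_r$ are included only
when $\nu>0$. Without them, the left-hand side is the complexification of $\cR$.

Suppose that \eqref{system} has only the zero solution. Then $\cR$ is injective.
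To verify \eqref{span}, note first that $\V^H\x={\bf 0}$ implies
$S(\x,\y)\in\cT$ by \eqref{T}. Conversely, let $S(\x,\y)\in\cT$ for all $\y$,
and put $\widetilde\x=\V^H\x$. Choose $\y$ with $\V^H\y={\bf 1}$ and then with
$\V^H\y={\rm i}{\bf 1}$. A complex combination of the two shows that the tuple
with $\off({\bf 1}\widetilde\x^H)$ in the third place and zeros elsewhere lies
in the complexified image of $\cR$. This gives a solution of \eqref{system} with
$\xi_j=\widetilde x_j^*$. Hence $\widetilde\x={\bf 0}$.

The maximal minors of \eqref{system} are polynomials in the $\blambda$, $\bb$
and $\bb'$. A polynomial that is non-zero for independent complex arguments
remains a non-zero function when the $\blambda$ are real and
$\bb'_{ik}=\bb_{ki}^*$. It then vanishes only on a null subset of $\cL(v)$. So
it suffices to find \emph{one} choice of unrelated complex vectors $\blambda$,
$\bb$ and $\bb'$ for which \eqref{system} has only the zero solution.

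\subsection{A cyclic example}
Label the row index $i$ and the column index $j$ by $r$th roots of unity,
$\theta$ and $\zeta$, respectively. Choose
\[
\blambda_\zeta=[1;\zeta;\zeta^2;0;\dots;0].
\]
For $\theta\neq\zeta$, the vectors $\blambda_\theta$ and $\blambda_\zeta$ are
independent. Both are annihilated by the functionals
\[
\ell_1({\bf t})=\theta\zeta\,t_1-(\theta+\zeta)t_2+t_3,\qquad
\ell_h({\bf t})=t_{h+2},\quad h=2,\dots,L.
\]
Applying $\ell_h$ to \eqref{system} gives scalar equations without $\X$ and
$\X'$, which we call \emph{layer} $h$. The unknowns $\xi$ occur only in layer
$1$. If the layers force $\Y$, $\Y'$ and $\xi$ to vanish, then \eqref{system}
forces $\X$ and $\X'$ to vanish too.

Regard each column of $\Y'$ as a function of $\theta$ and each row of $\Y$ as a
function of $\zeta$. We assign to each of these $2n$ functions a layer $h$ and
an integer exponent $c$. The vector that multiplies it in \eqref{system} is
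chosen as
\[
\bb_{k\zeta}=\zeta^c(\alpha\,\e_{h+2}+\alpha'\zeta^{-2}\e_1)
\quad\text{or}\quad
\bb'_{\theta k}=\theta^c(\beta\,\e_{h+2}+\beta'\theta^{-2}\e_1),
\]
respectively. The coefficients may depend on $k$, and $\alpha'=\beta'=0$ unless
$h=1$. Each function then occurs only in its own layer.

Put $\rho=\theta/\zeta$. The pairs $\theta\neq\zeta$ correspond to the pairs
$(\zeta,\rho)$ of $r$th roots of unity with $\rho\neq1$. Expand a column of
$\Y'$ in the powers $\theta^{q-c}$, a row of $\Y$ in the powers $\zeta^{q-c}$,
and $\xi$ in the powers $\zeta^q$, where $q$ runs over the residues modulo $r$.
These basis functions contribute $\zeta^q$ times
\begin{equation}\label{functions}
\rho^{q-c}(\alpha+\alpha'\rho),\qquad
\rho^c(\beta+\beta'\rho^{-1}),\qquad\text{and}\qquad 1,
\end{equation}
respectively. The equations split according to $q$. It remains to make the
functions \eqref{functions} linearly independent, in every layer and for every
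$q$. We use the fact that any $r-1$ of the monomials $1,\rho,\dots,\rho^{r-1}$
are independent on the set $\rho\neq1$, since the only relation among them is
that their sum is zero.

\paragraph{Even $L$.}
Give $L/2$ layers, including the first, to the rows of $\Y$ and the other layers
to the columns of $\Y'$. Place at most $r-1$ functions in each layer, with
distinct exponents from $\{1,\dots,r-1\}$, and with $\alpha=\beta=1$ and
$\alpha'=\beta'=0$. This is possible because $2n\leq L(r-1)$. If $\nu>0$, place
at most $r-2$ functions in layer $1$. Each layer then contains at most $r-1$
distinct monomials, including the constant $1$ when $\xi$ is present.

\paragraph{Odd $L$.}
Divide layers $2,\dots,L$ equally between $\Y$ and $\Y'$, and fill them in the
same way. There remain $n_0$ functions of each kind, where
\[
2n_0=\max(0,\ r-1-\nu).
\]
Thus $2n_0\leq r-1$, and $2n_0\leq r-2$ if $\nu>0$. Place them in layer $1$,
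using the exponents $c=2,4,\dots,2n_0$ for each kind.

Fix $q$, and represent each of these $2n_0$ functions by the edge that joins its
two exponents in \eqref{functions}, taken modulo $r$. The edges $\{q-c,q-c+1\}$
form a matching. The edges $\{c-1,c\}$ form another matching, which misses the
vertex $0$. Their union consists of paths and cycles, where a double edge counts
as a cycle, and the vertex $0$ has degree at most one. Orient each path and each
cycle consistently, starting at $0$ on the path that contains it, if there is
one. The heads of the edges are then distinct and different from $0$.

Choose the coefficients so that each function retains only the monomial at its
head. We obtain $2n_0$ distinct monomials other than $1$. They are independent,
and if $\nu>0$, they remain so when $1$ is added. For each $q$, independence
therefore holds outside a proper algebraic subset of the coefficients. Any
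choice outside the union of these $r$ subsets works for all $q$ at once.
\qed

\section{The Number of Solutions for $\nu=0$}\label{app:count}
Let $H\notin\cX_0$, so that all solutions are non-degenerate. We use the
following standard fact; see \cite{milnor} for the background. The zero set of a
transverse section of a vector bundle on a closed manifold is Poincar\'e dual to
the Euler class. In the absence of orientations, it is dual modulo two to the
top Stiefel-Whitney class.

Let $P=(\mathbb{CP}^{d-1})^r$, let $L_i$ be its tautological line bundles, and
put $x_i=c_1(L_i^*)$. The cohomology ring of $P$ is
$\mathbb{Z}[x_1,\dots,x_r]/(x_1^d,\dots,x_r^d)$. Evaluating a class on $P$ means
taking its coefficient of $\prod_ix_i^{d-1}$. The expressions
$\bv_i^H\bH^m\bv_j$, $i<j$, form a section of
$\bigoplus_{i<j}L_i\otimes L_j^*$, whose Euler class is
\[
\Omega=\prod_{i<j}(x_j-x_i).
\]

\subsection{Even number of blocks}
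Let $M=2k$, so that $d-1=k(r-1)$. The signed number of ordered solutions is the
coefficient of $\prod_ix_i^{d-1}$ in
\[
\Omega^{2k}=\pm\prod_ix_i^{k(r-1)}\prod_{i\neq j}\Bigl(1-\frac{x_i}{x_j}\Bigr)^k .
\]
Dyson's identity (see \cite{good}) states that the constant term of the last
product is $(kr)!/(k!)^r$. Each solution has $r!$ orderings, which gives the
lower bound \eqref{count}. For $r=2$, the equations are holomorphic in
$(\bv_1^*,\bv_2)$. All zeros then have the same sign, and the bound is an
equality.

\subsection{Odd number of blocks}
All classes are now taken modulo two. Change coordinates so that $\bH^1=\I$. Let
$U$ be the closed manifold of unordered $r$-tuples of mutually orthogonal lines,
and let $O\subset P$ be the manifold of ordered ones. Over $u\in U$, consider
the Hermitian forms on the span of $u$, modulo those that are diagonal with
respect to $u$. They form a real vector bundle $\Xi$ of rank $r(r-1)$. Let $e$
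be its top Stiefel-Whitney class. The solutions are the transverse zeros of the
section of $\Xi^{\oplus(M-1)}$ given by $\bH^2,\dots,\bH^M$. Their number modulo
two is thus $e^{M-1}[U]$.

Let $U'$ be the manifold of pairs $(v,u)\in O\times U$ with equal spans. It is a
bundle over $U$ whose fiber is the manifold of complete flags in
$\mathbb{C}^r$. The class $\varphi=x_1^{r-1}x_2^{r-2}\cdots x_{r-1}$, formed
from the lines of $v$, evaluates to one on this fiber. Hence
\[
e^{M-1}[U]=(e^{M-1}\varphi)[U'].
\]

For unit vectors $\bv_j$, the matrix $\sum_{j=1}^rj\,\bv_j\bv_j^H$ defines a
section of $\Xi$ over $U'$. Its eigenvalues on the span are distinct, so the
section vanishes exactly where $u$ consists of the lines of $v$. It does so
transversally, because its derivative along a rotation of $u$ multiplies each
off-diagonal entry of the generator by a non-zero difference of eigenvalues. The
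zero set is a copy of $O$, on which $e$ restricts to $\Omega$. Finally, $O$ is
dual to $\Omega$ in $P$, being the transverse zero set of the section defined by
$\bH^1$. Therefore,
\[
(e^{M-1}\varphi)[U']=(\Omega^{M-2}\varphi)[O]=(\Omega^{M-1}\varphi)[P].
\]

The last number is the coefficient of $x_1^{d-r}\cdots x_{r-1}^{d-2}x_r^{d-1}$
in $\Omega^{M-1}$. Since $M-1$ is even, $\Omega^{M-1}$ is a square, and modulo
two it contains only monomials in which all exponents are even. One of $d-2$ and
$d-1$ is odd. The coefficient is thus zero, and the number of solutions is even.
\qed

\begin{thebibliography}{99}
\bibitem{icassp} Z.~Koldovsk\'y, J.~M\'alek, and J.~Jansk\'y, ``Extraction of
independent vector component from underdetermined mixtures through block-wise
determined modeling,'' in \emph{Proc. IEEE ICASSP}, 2019, pp.~7903--7907.

\bibitem{kautsky} V.~Kautsk\'y, Z.~Koldovsk\'y, P.~Tichavsk\'y, and V.~Zarzoso,
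``Cram\'er-Rao bounds for complex-valued independent component extraction:
Determined and piecewise determined mixing models,'' \emph{IEEE Trans. Signal
Process.}, vol.~68, pp.~5230--5243, 2020; arXiv:1907.08790.

\bibitem{comon} P.~Comon, ``Independent component analysis, a new concept?''
\emph{Signal Processing}, vol.~36, pp.~287--314, 1994.

\bibitem{eriksson} J.~Eriksson and V.~Koivunen, ``Complex random vectors and ICA
models: Identifiability, uniqueness, and separability,'' \emph{IEEE Trans. Inf.
Theory}, vol.~52, pp.~1017--1029, 2006.

\bibitem{loesch} B.~Loesch and B.~Yang, ``Cram\'er-Rao bound for circular and
noncircular complex independent component analysis,'' \emph{IEEE Trans. Signal
Process.}, vol.~61, pp.~365--379, 2013.

\bibitem{phamcardoso} D.-T.~Pham and J.-F.~Cardoso, ``Blind separation of
instantaneous mixtures of nonstationary sources,'' \emph{IEEE Trans. Signal
Process.}, vol.~49, pp.~1837--1848, 2001.

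\bibitem{afsari} B.~Afsari, ``Sensitivity analysis for the problem of matrix
joint diagonalization,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~30,
pp.~1148--1171, 2008.

\bibitem{bi} Y.~Bi, Y.~Guo, J.~Cai, X.~Li, Z.~Li, and V.~D.~Calhoun, ``From
quadratic to linear sample complexity in multi-environment independent component
analysis,'' arXiv:2611.06228, 2026.

\bibitem{pham} D.-T.~Pham, ``Blind partial separation of instantaneous mixtures
of sources,'' in \emph{Proc. ICA 2006}, LNCS vol.~3889, Springer, 2006.

\bibitem{double1} Z.~Koldovsk\'y, V.~Kautsk\'y, and P.~Tichavsk\'y, ``Double
nonstationarity: Blind extraction of independent nonstationary vector/component
from nonstationary mixtures---Algorithms,'' \emph{IEEE Trans. Signal Process.},
vol.~70, pp.~5102--5116, 2022.

\bibitem{double2} V.~Kautsk\'y, Z.~Koldovsk\'y, and T.~Adal{\i}, ``Double
nonstationarity: Blind extraction of independent nonstationary vector/component
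from nonstationary mixtures---Performance analysis,'' \emph{IEEE Trans. Signal
Process.}, 2024, doi:10.1109/TSP.2024.3407162.

\bibitem{cvx} J.~\v{C}mejla, Z.~Koldovsk\'y, V.~Kautsk\'y, and T.~Adal{\i},
``Dynamic independent component extraction with blending mixing vector: Lower
bound on mean interference-to-signal ratio,'' arXiv:2212.01178, 2022.

\bibitem{fastdiva} Z.~Koldovsk\'y, V.~Kautsk\'y, P.~Tichavsk\'y, J.~\v{C}mejla,
and J.~M\'alek, ``Dynamic independent component/vector analysis: Time-variant
linear mixtures separable by time-invariant beamformers,'' \emph{IEEE Trans.
Signal Process.}, vol.~69, pp.~2158--2173, 2021.

\bibitem{connelly} R.~Connelly, ``Generic global rigidity,'' \emph{Discrete
Comput. Geom.}, vol.~33, pp.~549--563, 2005.

\bibitem{chiantini} L.~Chiantini and G.~Ottaviani, ``On generic identifiability
of 3-tensors of small rank,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~33,
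pp.~1018--1037, 2012.

\bibitem{bk} P.~V.~M.~Blagojevi\'c and R.~Karasev, ``Extensions of theorems of
Rattray and Makeev,'' \emph{Topol. Methods Nonlinear Anal.}, vol.~40,
pp.~189--213, 2012.

\bibitem{bm} G.~Brumfiel and I.~Madsen, ``Evaluation of the transfer and the
universal surgery classes,'' \emph{Invent. Math.}, vol.~32, pp.~133--169, 1976.

\bibitem{bcr} J.~Bochnak, M.~Coste, and M.-F.~Roy, \emph{Real Algebraic
Geometry}. Springer, 1998.

\bibitem{milnor} J.~W.~Milnor and J.~D.~Stasheff, \emph{Characteristic Classes}.
Princeton University Press, 1974.

\bibitem{good} I.~J.~Good, ``Short proof of a conjecture by Dyson,'' \emph{J.
Math. Phys.}, vol.~11, p.~1884, 1970.
\end{thebibliography}

\end{document}
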